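# Smoothed Complexity of the Pareto Set for Nonconvex Multiobjective Problems with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Pareto set of a nonconvex multiobjective problem after a small Gaussian affine function has been added to every objective and constraint. The data are assumed to have bounded derivatives up to order three, and the number of objectives is fixed. We first prove that, under inequality constraints, the weakly Pareto optimal solutions in the unit ball have polynomially many active sets in expectation. This needs neither convexity nor a constraint qualification. If equality and complementarity constraints are also present and satisfy an error bound, the estimate becomes quasi-polynomial. We then show that the order of its exponent is attained over a range of noise levels that includes inverse polynomial ones.

**Keywords** Multiobjective problem with equilibrium constraints · Nonconvex optimization · Active set · Smoothed analysis

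**Mathematics Subject Classification** 90C29 · 90C33 · 90C26 · 68Q87

## 1 Introduction

Equilibrium constraints arise when a decision must anticipate the response of a market, a network or a mechanical system [1,2]. With several criteria, one obtains a multiobjective problem with equilibrium constraints (MOPEC). Zhang et al. [3] derived constraint qualifications and stationarity conditions for the smooth MOPEC. These conditions give one system for each active set. With $p$ inequalities and $m$ complementarity pairs, there are $2^p3^m$ such systems.

In this paper, we ask how many of them are needed to describe the Pareto set. In the worst case the number is exponential, already for two linear objectives on a polytope [4]. Genericity theorems such as [5] show that degeneracy is rare, but they do not reduce this number. We therefore use the smoothed model of Spielman and Teng [6], in which arbitrary data are slightly perturbed at random.

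Let $N$ be the size of the problem, $r$ the number of objectives, $\Lambda$ a bound on the first three derivatives, and $\eta$ the noise level. With $M$ of order $N\Lambda/\eta$, we prove that the expected number of active sets of weakly Pareto optimal solutions in the unit ball is at most
$$M^{O\left(r\left\lceil \log (m+2)/\log\log M\right\rceil\right)} .$$
The only regularity assumption is an error bound, with constant $\Lambda$, for the equality and complementarity constraints. For problems with inequality constraints alone, this assumption is void and the bound is $M^{O(r)}$. We also prove a matching lower bound when $2\le r\le\sqrt m$ and $2^{-m^c}\le\eta\le m^{-1/c}$, for a small constant $c$. Thus smooth nonconvex objectives and inequalities keep the count polynomial, whereas complementarity does not.

The closest earlier results concern linear, convex or discrete problems. Polynomial smoothed bounds are known for two-dimensional shadows of polyhedra [6–8] and for the lasso path [9]. They are also known for the number of Pareto optima of bounded integer problems [10–13]. The first group of results relies on polyhedral convexity, and the second on the separation of integer points. Neither is available here. Our exponents are much larger than theirs, and we perturb all objectives. We borrow the comparison of nearby densities from [6,7], the use of margins in multipliers and slacks from [8], the grid in objective space from [11,12], and the isolation argument from [14]. The hierarchy in our lower bound was suggested by the differencing method [15].

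Section 2 describes the model and three tools. Section 3 proves the upper bound, and Sect. 4 the lower bound. Section 5 concludes.

## 2 Preliminaries

We write $\mathbb B_t$ for the closed Euclidean ball of radius $t$ about the origin, and $t^\pm:=\max\{\pm t,0\}$. Logarithms are to base two. Consider the MOPEC
$$\begin{aligned}\min\ \ &f(x)\\ \text{s.t.}\ \ &g(x)\le0,\quad h(x)=0,\\ &G(x)\ge0,\quad H(x)\ge0,\quad\langle G(x),H(x)\rangle=0,\end{aligned}\tag{1}$$
where $f,g,h$ map $\mathbb R^n$ to $\mathbb R^r,\mathbb R^p,\mathbb R^q$, and $G,H$ map $\mathbb R^n$ to $\mathbb R^m$. Put $N:=n+r+p+q+2m$.

Every scalar function in (1) is the sum of a *nominal* function and a random affine function. The nominal function is $C^3$, and its derivatives of orders one to three have norm at most $\Lambda\ge1$ on $\mathbb B_3$. All coefficients of the affine functions are independent centered Gaussians with standard deviation $\eta\in\,]0,1]$.

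**Definition 2.1** A feasible point $x^*$ is *weakly Pareto optimal* iff no feasible $x$ satisfies $f_l(x)<f_l(x^*)$ for all $l$. Its *active set* consists of the constraint functions that vanish at $x^*$. Let $\mathcal P$ be the set of weakly Pareto optimal points in $\mathbb B_1$, and let $\mathcal A$ be the family of their active sets. Let $\nu$ be the least number of parts into which $\mathcal P$ can be divided so that each part has a single active set and diameter at most $\eta$.

Clearly $|\mathcal A|\le\nu$. Expectations involving $\nu$ may be read as outer expectations.

**Definition 2.2** Let $\mathcal E:=\{x:h(x)=0,\ \min(G(x),H(x))=0\}$. We denote by EB the event that
$$\min\{1,\operatorname{dist}(x,\mathcal E)\}\le\Lambda\big(\|h(x)\|_1+\|\min(G(x),H(x))\|_1\big),\quad\forall x\in\mathbb B_2 .$$

This condition involves neither $f$ nor $g$, and it always holds if $q=m=0$. The following sufficient condition covers, for example, the classical case in which nominally $G(u,y)=y$ and $H(u,\cdot)$ is uniformly Lipschitz and strongly monotone.

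**Lemma 2.1** *Let $q=0$ and $x=(u,y)$. Suppose that, for every $u$ and $v\in\mathbb R^{2m}$, the nominal complementarity system with $v$ added to $(G,H)$ has a unique solution $y=Y(v)$, and that $Y$ is $\Lambda_0$-Lipschitz. If $\Lambda\ge3\Lambda_0$ and the perturbation of $(G,H)$ has Lipschitz constant at most $1/(2\Lambda_0)$, then* EB *holds.*

*Proof* Fix $u$, and let $E(y)$ be the perturbation. The contraction $Y\circ E$ has a fixed point $y^*$, and $(u,y^*)\in\mathcal E$. Every $y$ equals $Y(E(y)-(z,z))$ with $z:=\min(G,H)(u,y)$. Hence $\|y-y^*\|\le\frac12\|y-y^*\|+\sqrt2\Lambda_0\|z\|$. □

The next lemma is a form of the maximal volume principle [16].

**Lemma 2.2** *Given a matrix $A$ and $s>0$, its rows can be split into $J,T$ and its columns into $C,S$ so that $A_{JC}$ is square and invertible (possibly empty), and the entries of*
$$A_{JC}^{-1},\qquad A_{JC}^{-1}A_{JS},\qquad A_{TS}-A_{TC}A_{JC}^{-1}A_{JS}$$
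*are bounded in absolute value by $1/s$, $1$ and $s$, respectively.*

*Proof* Maximize $s^{-|J|}|\det A_{JC}|$, the empty determinant being one. Up to sign, the entries in question are minors of orders $|J|-1$, $|J|$ and $|J|+1$, divided by $\det A_{JC}$. □

Consider a grid of cubes of side $w$. The *core* of a cube consists of its points at distance at least $w/(2n+2)$ from its boundary.

**Lemma 2.3** *There are $n+1$ such grids whose cores together cover $\mathbb R^n$. If $x,x'$ lie in the cores of two different cubes of one grid, with centers $y,y'$, then*
$$\|x-x'\|^2+nw^2\le2(n+1)^2\langle y-y',x-x'\rangle .$$

*Proof* Translate one grid by multiples of $w(1,\dots,1)/(n+1)$. Each coordinate of a point excludes at most one of these grids, which proves the first claim.

Let $\Gamma$ be the inner product. If $y_i\ne y_i'$, its $i$-th term is at least $w^2/(n+1)$ and at least $(x_i-x_i')^2/2$. Otherwise $|x_i-x_i'|\le w$. Thus $w^2\le(n+1)\Gamma$ and $\|x-x'\|^2\le2\Gamma+nw^2$. □

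## 3 Upper Bound for MOPEC

Let $C_0$ be a sufficiently large absolute constant, and put
$$M:=\lceil C_0N\Lambda/\eta\rceil,\qquad L:=\lceil\log(m+2)/\log\log M\rceil .$$

**Theorem 3.1** *There is an absolute constant $C_1$ such that $\mathbb E[\nu\,\mathbf 1_{\rm EB}]\le M^{C_1rL}$.*

We first count approximate solutions with a robust local optimality property, which we call witnesses. A Pareto point with well-conditioned active gradients is a witness. Any other Pareto point gives a witness on a coordinate slice. There are many slices, but the derivatives across a slice remain random after the problem on the slice has been revealed. This compensates for their number.

We use the parameters
$$\varepsilon:=M^{-6},\quad\tau:=M^{-12},\quad s:=M^{-30L},\quad w:=s^7,\quad\delta:=s^{21},\quad\rho:=s^{22}.$$
Absolute constants are absorbed by means of $N\le M/C_0$.

Given $\zeta\in\mathbb R^r$, put $a_0:=f_1-\zeta_1$, and let $a_1,\dots,a_k$ list the functions
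$$a_0-(f_l-\zeta_l)\ \ (l\ge2),\qquad a_0-g_j,\qquad h_j,\qquad G_j,\qquad H_j .\tag{2}$$
Define $\operatorname{res}:=\sum a_i^-+\|h\|_1+\|\min(G,H)\|_1$, where the sum runs over the first two groups in (2). Index sets below are subsets of $\{1,\dots,k\}$. A *branch* consists of the indices of all $h_j$ and of exactly one member of each pair $(G_j,H_j)$.

Let $\Omega$ be the event that all noise coefficients have absolute value at most $M/2$. Then $\mathbb P(\Omega^c)\le2N^2e^{-M^2/8}$. This remains negligible after multiplication by $\exp(O(N\log^2M))$, which bounds both $\nu$ and the number of pairs $(I,y)$ considered below. On $\mathbb B_3$, the second and third derivatives of each $a_j$ have norm at most $M$. On $\Omega$ we also have $\|\nabla a_j\|\le M^2$ there.

**Lemma 3.1** *Let $\Theta$ be a volume-preserving affine bijection of the noise space which, on $\Omega$, changes each affine coefficient of $a_0,\dots,a_k$ by at most $M^{-5}$. Then $\mathbb P(W\cap\Omega)\le2\,\mathbb P(\Theta(W\cap\Omega))$ for every event $W$.*

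*Proof* There are at most $N^2$ noise coefficients, and each changes by at most $2M^{-5}$. The natural logarithm of the density therefore changes by at most $2N^2M^{-4}/\eta^2\le1/2$. □

Fix $\zeta$, a grid of side $w$, a compact set $Z\subseteq\mathbb B_2$, an index set $T$, and a nonempty finite set $\mathcal L\subseteq\mathbb R^T$.

**Definition 3.1** Let $I$ contain $T$ and some branch, let $y$ be the center of a cube, and let $\Delta>0$. A point $x\in Z$ in the core of that cube is a *$\Delta$-witness for $(I,y)$* iff the following conditions hold.

(W1) $a_j(x)\ge-\delta$ for all $j\ge1$, and $a_i(x)\le\delta$ for $i\in I$.

(W2) $a_0(x')+M^3\operatorname{res}(x')\ge a_0(x)-\Delta$ for all $x'\in Z$.

(W3) For every branch $B\subseteq I$ there is $\lambda\in\mathcal L$ such that $\psi:=a_0-\langle\lambda,a_T\rangle$ satisfies
$$\psi(x')\ge\psi(x)-M^4\delta-\tau\|x'-x\|^2-\tau\|a_I(x')\|_1$$
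for all $x'\in Z$ with $\|x'-x\|\le s^2$, $a_I(x')\ge-\delta$ and $a_B(x')\le\delta$.

Let $W(I,y,\Delta)$ be the event that such a witness exists. It is an analytic set, hence measurable, and it depends only on the restrictions of the $a_j$ to $Z$. Put
$$\Phi(\Delta):=\sum_{I,y}\mathbb P(W(I,y,\Delta)).$$

**Lemma 3.2** *We have $\Phi(s^6)\le128|\mathcal L|$.*

*Proof* Let $s^6\le\Delta\le s^5$ and $t:=M^{16}\Delta$. Define $\Theta_{I,y}$ by
$$a_0\mapsto a_0+\Big\langle\tau\sum_{i\in I}\nabla a_i(y)-\varepsilon y,\ \cdot\,\Big\rangle,\qquad a_j\mapsto a_j+\Delta\quad(j\ge1,\ j\notin I),$$
leaving $a_I$ unchanged. This is a shear followed by a translation, and Lemma 3.1 applies to it. We show that the images of the events $W(I,y,\Delta)$ overlap little.

*Step 1: comparing two preimages.* Suppose that data $\tilde a\in\Omega$ are the image of $a\in W(I,y,\Delta)$ and also of $a'\in W(I',y',\Delta)$, where $(I,y)\ne(I',y')$. Let $x,x'$ be witnesses.

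First, $y\ne y'$. Otherwise we may assume that some $j$ lies in $I\setminus I'$. Then $\tilde a_j(x)\le\delta$ and $\tilde a_j(x')\ge\Delta-\delta$. This is impossible, since $\tilde a_j$ varies by at most $M^3w$ on a cube.

Put $\Gamma:=\langle y-y',x-x'\rangle$ and $\Sigma:=\|\tilde a_I(x')\|_1+\|\tilde a_{I'}(x)\|_1$. By Lemma 2.3,
$$\|x-x'\|^2+nw^2\le M^2\Gamma,\qquad\delta=w^3\le wM^2\Gamma .\tag{3}$$
Taylor's formula, (W1) and (3) give
$$\Big\langle\sum_{i\in I}\nabla\tilde a_i(y),\,x'-x\Big\rangle\ge\|\tilde a_I(x')\|_1-M^4\Gamma ,$$
and the same holds with the two pairs interchanged. Hence the number
$$D:=a_0(x')-a_0(x)+a_0'(x)-a_0'(x')$$
satisfies
$$D\le-\varepsilon\Gamma-\tau\Sigma+2\tau M^4\Gamma\le-\tfrac12\varepsilon\Gamma-\tau\Sigma .\tag{4}$$
Each witness has residual at most $2N\Delta$ for the data of the other. Thus (W2) gives $D\ge-M^4\Delta$. With (3) and (4), this yields
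$$\|x-x'\|\le s^2,\qquad\Sigma\le t .\tag{5}$$

Call the pairs $(B,\lambda)$ supplied by (W3) the *labels* of a witness. Suppose that $x$ and $x'$ share a label. By (W1) and (5), we may apply (W3) at each of them to the other. The terms involving $a_T=a_T'$ cancel, so
$$D\ge-2M^4\delta-2\tau\|x-x'\|^2-\tau\Sigma .$$
This contradicts (3) and (4). Hence different pairs have disjoint sets of labels, and $\tilde a$ lies in at most $2^m|\mathcal L|$ images. Lemma 3.1 now gives
$$\Phi(\Delta)\le2^{m+2}|\mathcal L| .\tag{6}$$

*Step 2: witnesses with few small slacks.* Let $K\ge1$ be an integer. Consider only witnesses for which at most $K$ indices $j\notin I$ satisfy $a_j(x)\le t$.

Among the corresponding preimages of $\tilde a$, choose one whose set $I$ contains the fewest branches, say $2^b$. By (5), all other sets $I'$ lie in the union of $I$ and those at most $K$ indices. This union contains at most $2^{b+K}$ branches, while each preimage has at least $2^b$ labels. Thus there are at most $2^K|\mathcal L|$ preimages. Apart from negligible terms, these witnesses contribute at most $2^{K+1}|\mathcal L|$ to $\Phi(\Delta)$.

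*Step 3: witnesses with many small slacks.* On the rest of $W(I,y,\Delta)\cap\Omega$, some set $U$ of $K$ indices outside $I$ satisfies $|a_j(y)|\le2t$ for $j\in U$. Let $W_U$ be the part belonging to $U$.

Add to $a_U$ a constant vector from $\{0,5t,\dots,5t(M^2-1)\}^U$. The $M^{2K}$ translates of $W_U$ are disjoint, since their values of $a_U(y)$ differ. The translations preserve (W1) and (W3), and (W2) holds afterwards with $M^{22}\Delta$. Lemma 3.1 gives
$$\mathbb P(W_U)\le2M^{-2K}\,\mathbb P(W(I,y,M^{22}\Delta)).$$
Summing over at most $N^K$ sets $U$ and over $(I,y)$, we obtain
$$\Phi(\Delta)\le2^{K+1}|\mathcal L|+M^{-K}\Phi(M^{22}\Delta)+1 .\tag{7}$$

*Step 4: iteration.* Suppose that $\Phi(M^{22}\Delta)\le2^e|\mathcal L|$ with $e>0$. Taking $K=\lceil e/\log M\rceil$ in (7) gives $\Phi(\Delta)\le2^{3+e/\log M}|\mathcal L|$. Start from (6) at $M^{22L}s^6\le s^5$ and apply this $L$ times. The final exponent is at most $6+(m+2)/(\log M)^L\le7$. □

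We now pass from Pareto points to witnesses. Assume that $\Omega$ and EB hold, and let $x^*\in\mathcal P$. Let $I$ be the set of indices $i\ge1$ with $a_i(x^*)=0$ when $\zeta=f(x^*)$. It consists of the active set of $x^*$ and the first $r-1$ functions in (2).

Apply Lemma 2.2 to the matrix $A$ with rows $\nabla a_i(x^*)$, $i\in I$, obtaining $J,T,C,S$. Choose $\zeta\in\rho^2\mathbb Z^r$ with $\|\zeta-f(x^*)\|_\infty\le\rho^2$, and put
$$\mathcal L:=\rho\mathbb Z^T\cap[-M^3,M^3]^T .$$
If $T=\emptyset$, let $Z:=\mathbb B_2$; then $|\mathcal L|=1$. Otherwise choose $\xi\in\rho\mathbb Z^S$ with $\|\xi-x_S^*\|_\infty\le\rho$, and let $Z:=\{x\in\mathbb B_2:x_S=\xi\}$.

**Lemma 3.3** *For one of the grids in Lemma 2.3, some pair $(I,y)$ has an $s^6$-witness within distance $N^2\rho$ of $x^*$.*

*If $T\ne\emptyset$, the following also holds. The cube with center $y$ contains points of $Z$ with $\|a_J\|_\infty\le M^5\rho^2$; let $\hat x$ be the lexicographically first one. There is a unique $n\times|S|$ matrix $\hat V$ whose rows in $S$ form the identity and whose columns are orthogonal to $\nabla a_i(\hat x)$ for all $i\in J$. For some $\lambda\in\mathcal L$,*
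$$\|\hat V^\top\nabla a_j(\hat x)\|_\infty\le2s\ \ (j\in T),\qquad\|\hat V^\top\nabla(a_0-\langle\lambda,a_T\rangle)(\hat x)\|_\infty\le M^9\rho .\tag{8}$$

*Proof* Let $\varphi:=\max_{l,j}\{f_l-f_l(x^*),\,g_j\}$. This function vanishes at $x^*$ and is nonnegative on $\mathcal E$. Its Lipschitz constant on $\mathbb B_3$ is at most $M^2$. As in Clarke's exact penalization [17], we get $\varphi\ge-3M^2\min\{1,\operatorname{dist}(\cdot,\mathcal E)\}$ on $\mathbb B_2$. By EB,
$$a_0+M^3\operatorname{res}\ge0\ \text{ on }\mathbb B_2\quad\text{when }\zeta=f(x^*),\tag{9}$$
with equality at $x^*$. Passing to the chosen $\zeta$ changes each $a_j$ by a constant of size at most $2\rho^2$.

For a branch $B\subseteq I$, we have $\operatorname{res}\le\sum_{i\in B}|a_i|+\sum_{i\notin B}a_i^-$. For $\zeta=f(x^*)$, both sides vanish at $x^*$. The first-order condition resulting from (9) gives multipliers $\mu$, depending on $B$, with
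$$\nabla a_0(x^*)=\sum_{i\in I}\mu_i\nabla a_i(x^*),\qquad|\mu_i|\le M^3,\qquad\mu_i\ge0\ \ (i\in I\setminus B).$$
Round $\mu_T$ to $\lambda\in\mathcal L$, and put $F:=a_0-\langle\lambda,a_T\rangle-\langle\mu_J,a_J\rangle$. Its second and third derivatives have norm at most $M^5$.

For $x$ satisfying (W1) and $x'$ as in (W3), the signs of $\mu$ give $\langle\mu_J,a_J(x')-a_J(x)\rangle\ge-2NM^3\delta$. Hence (W3) follows once we prove
$$F(x')-F(x)\ge-\tau\big(\|a_J(x')-a_J(x)\|_1+\|x'-x\|^2\big)\tag{10}$$
for $x'\in Z$ with $\|x'-x\|\le s^2$. In each case below, we choose the grid so that $x$ lies in a core.

(i) Let $T=\emptyset$, and take $x=x^*$. Then (W1) and (W2) hold. The rows of $A$ are independent, and $x^*$ locally minimizes $a_0$ subject to $a_I=a_I(x^*)$. Thus $\nabla F(x^*)=0$, and $\nabla^2F(x^*)$ is positive semidefinite on $\ker A$.

Put $u:=x'-x$, and let $v$ be its component orthogonal to $\ker A$. Taylor's formula and Lemma 2.2 give
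$$F(x')-F(x)\ge-M^5s^2(\|v\|+\|u\|^2),\qquad\|v\|\le\frac Ns\big(\|a_I(x')-a_I(x)\|_1+NM\|u\|^2\big).$$
Since $M^8s\le\tau$, we obtain (10).

(ii) Let $T\ne\emptyset$. Let $V$ be the matrix with $A_JV=0$ whose rows in $S$ form the identity. By Lemma 2.2, the entries of $V$ are bounded by $1$, and those of $A_TV$ by $s$. Take
$$x:=x^*+V(\xi-x_S^*)\in Z .$$
Then $\|x-x^*\|\le N^2\rho$, which gives (W1) and (W2). Since $A_JV=0$, we also have $\|a_J(x)\|_\infty\le M^5\rho^2$.

Points $x',x''\in Z$ differ only in the coordinates $C$. If both lie within $2s^2$ of $x^*$, Taylor's formula and the bound on $A_{JC}^{-1}$ give
$$\|x'-x''\|\le(M/s)\|a_J(x')-a_J(x'')\|_1 .\tag{11}$$
In this neighborhood $\|\nabla F\|\le3M^5s^2$, because $\|\nabla F(x^*)\|\le M^3\rho$. Hence (11) implies (10).

The point $x$ shows that $\hat x$ exists. By (11), $\|\hat x-x\|\le\rho$, so $\|\hat x-x^*\|\le M^2\rho$. The Jacobian of $a_J$ at $\hat x$ therefore differs from $A_J$ by at most $M^4\rho$. Its block in the columns $C$ has an inverse of norm at most $M/s$. Thus $\hat V$ exists, is unique, and satisfies $\|\hat V-V\|\le M^6\rho/s\le s^2$.

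The bound on $A_TV$ now gives the first part of (8). The vector in the second part equals $\hat V^\top\nabla F(\hat x)$, and $\|\nabla F(\hat x)\|\le2M^7\rho$. □

*Proof of Theorem 3.1* Almost surely, at most $n$ constraints of (1) vanish at any point. Indeed, a $C^1$ image of $\mathbb R^n$ in $\mathbb R^{n+1}$ is a null set, and the constant terms have a density. Writing $\kappa:=|T|$ and $d:=|S|$, we may therefore assume
$$\kappa\le d+r-1 .\tag{12}$$

On $\Omega\cap{\rm EB}$, assign to each $x^*\in\mathcal P$ the data $(\zeta,T,Z,\text{grid},I,y)$ of Lemma 3.3. Points with the same data have the same active set and form a set of diameter at most $\eta$. It suffices to count the data that occur.

On $\Omega$, the vector $\zeta$ belongs to a fixed set of at most $(3M^2/\rho^2)^r$ points. Fix $\zeta$. By Lemma 3.2, the case $T=\emptyset$ contributes at most $128(n+1)$ in expectation.

Now fix $T\ne\emptyset$, $S$, $\xi$, the grid and $(I,y)$. Condition on the restrictions of all $a_j$ to $\{x_S=\xi\}$, and on the whole of $a_j$ for $j\notin T\cup\{0\}$. This determines whether $W(I,y,s^6)$ holds, and it determines $\hat x$ and $\hat V$ whenever they exist.

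The remaining variables are the $(\kappa+1)d$ coefficients of $x_S$ in $a_j$, $j\in T\cup\{0\}$. Their conditional law is Gaussian with covariance at least $M^{-2}$ times the identity. To see this, note that the linear change of noise variables in (2) has an inverse of norm at most $2\sqrt N$. Absorbing $x_S=\xi$ into the constant terms has an inverse of norm at most $3$. Finally, a conditional covariance is a Schur complement, so it inherits the lower bound $\eta^2/(36N)$.

Each vector $\hat V^\top\nabla a_j(\hat x)$ equals these remaining coefficients of $a_j$ plus a known vector. Hence (8) has conditional probability at most
$$|\mathcal L|\,(4sM)^{\kappa d}\,(2M^{10}\rho)^d .$$
There are at most $N^{\kappa+d}$ choices of $(T,S)$ and $(5/\rho)^d$ choices of $\xi$, and $|\mathcal L|\le(3M^3/\rho)^\kappa$. By Lemma 3.2, the expected contribution of $(\kappa,d)$ is at most
$$128(n+1)N^{\kappa+d}\Big(\frac5\rho\Big)^d|\mathcal L|^2(4sM)^{\kappa d}(2M^{10}\rho)^d\le\rho^{-3\kappa}(M^{13}s)^{\kappa d}\le s^{\kappa(d/2-66)} .$$
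For $d\ge132$ this is at most one. For $d<132$ it is at most $s^{-66(r+130)}$, by (12). Summing over $\kappa$, $d$ and $\zeta$ gives $s^{-O(r)}=M^{O(rL)}$. The event $\Omega^c$ contributes at most one. □

**Corollary 3.1**

(i) *If $q=m=0$, then $\mathbb E|\mathcal A|\le\mathbb E\nu\le(N\Lambda/\eta)^{O(r)}$.*

(ii) *If the nominal problem is as in Lemma 2.1, $\Lambda\ge3\Lambda_0$ and $\eta\le1/(8N\Lambda_0)$, then $\mathbb E|\mathcal A|\le M^{O(rL)}$.*

*Proof* In (i), EB always holds and $L=1$. In (ii), the perturbation of $(G,H)$ has Lipschitz constant at most $4N\eta$, except with probability at most $e^{-N^2}$. Apply Lemma 2.1, and use $|\mathcal A|\le2^N$ on the exceptional event. □

## 4 Lower Bound for MOPEC

We show that the factor $L$ in Theorem 3.1 is necessary, even for affine data.

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. Let $2\le r\le\sqrt m$ and $2^{-m^c}\le\eta\le m^{-1/c}$. Then some affine nominal problem with $r$ objectives, $p=q=0$, at most $m$ pairs, $N\le5m$ and $\Lambda=m^3$ satisfies*
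$$\mathbb E\big[|\mathcal A|\,\mathbf 1_{\rm EB}\big]\ge(1/\eta)^{\,c\,r\log m/\log\log(1/\eta)} .$$

The instance is a hierarchy of subset sum problems, in which the small residual of one problem becomes an item of the next. The auxiliary symbols of Sect. 3 are not used again and may be redefined.

Let $b$ be the largest integer with $\rho:=b^{-3b}\ge\eta^{1/5}$, and put $\ell:=\lfloor\log m/(18\log b)\rfloor$. If $c$ is small enough, then $b$ is as large as we wish, and
$$\rho\le\eta^{1/10},\qquad2\le\ell\le b,\qquad b^{18\ell}\le m\le\rho^{-1/100}.\tag{13}$$

We construct random rooted trees. Each node $i$ carries a number $\beta_i$, and each child $v$ of $i$ carries numbers $\alpha_v,\gamma_v$. The *residual* $R_i$ is defined from the leaves upward. Put $t_v:=R_v^+$, and call $a_v:=|\alpha_v|t_v$ the *size* of $v$. Let $s^*$ minimize
$$V_i(s):=\Big|\beta_i-\sum_v\alpha_vt_vs_v\Big|+\sum_v\gamma_va_vs_v,\qquad s_v\in\{0,1\},$$
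where $v$ runs over the children of $i$. Set $R_i:=\beta_i-\sum_v\alpha_vt_vs_v^*$.

A node of level $0$ has no children, and its $\beta$ is uniform on $[-1,1]$. Put $\theta_0:=1/2$. Suppose that the levels $j'<j$ and numbers $\theta_{j'}\in[\rho^{j'+1/2},2\rho^{j'}]$ have been defined. A node of level $j$ has $\beta$ uniform on $[-\rho,\rho]$. Its children are divided into classes $k=0,\dots,b(j-1)$, with scales $d_k:=\rho b^{-3k}$.

- Class $k$ consists of $2b^6$ nodes of the level $j'$ determined by $\rho^{j'+2}<d_k\le\rho^{j'+1}$.
- Half of them have $\alpha_v=d_k/\theta_{j'}$, and the others have $\alpha_v=-d_k/\theta_{j'}$.
- Their numbers $\gamma_v$ are uniform on $\frac14+\frac1{8b^2}[2k,2k+1]\subseteq[\frac14,\frac12]$.

All random choices are independent. We have $\rho^2/2\le|\alpha_v|\le\sqrt\rho$. A node has at most $2b^8$ children, so a tree of level $\ell$ has at most $b^{9\ell}\le\sqrt m$ nodes.

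**Lemma 4.1** *For $j\le\ell$, the numbers $\theta_j$ can be chosen so that the residual $R$ at level $j$ satisfies $\mathbb P(\theta_j\le R<2\theta_j)\ge b^{-2}$. In a forest of $\lfloor r/2\rfloor$ independent trees of level $\ell$, the following then holds with probability at least $1/2$: every root has $|R_i|<2\rho^\ell$, and every node satisfies*
$$V_i(s)-V_i(s^*)\ge\rho^{1/4}\sum_va_v|s_v-s_v^*|,\quad\forall s.\tag{14}$$

*Proof* We use induction on $j$, the case $j=0$ being clear.

(i) We bound $|R|$ from above. Call a child of class $k$ *good* if $d_k\le a_v<2d_k$. By Chernoff's bound, every class has at least $2b^3$ good children of each sign, except with probability $2b^2e^{-b^4/8}$. We claim that $s^*$ then leaves a good child of each sign unselected in every class.

For class $0$, this follows from $V_i(s^*)\le V_i(0)\le\rho$. Suppose that a good child $v$ of class $k$ is unselected, while all good children of the same sign in class $k+1$ are selected. Select $v$, and deselect some of the latter with total size in $]a_v-2d_{k+1},a_v]$. The cost changes by at most $3d_k/b^3-d_k/(8b^2)<0$, a contradiction.

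This proves the claim. It follows that $|R|<2\rho^j$, since otherwise selecting one more good child of the last class would reduce the cost.

(ii) We bound $|R|$ from below. Condition on the sizes, and let $\beta$ run through $[-\rho,\rho]$. The optimal choice for a child with $a_v>0$ changes only when $\gamma_va_v=\phi_v(\beta)$. Here $\phi_v$ is the minimum of $V_i$ over $s_v=0$ minus the minimum of $V_i-\gamma_va_v$ over $s_v=1$. It is $2$-Lipschitz and independent of $\gamma_v$. By the area formula, the expected number of such $\beta$ is at most $32b^2\rho/a_v$.

Between changes, $R-\beta$ is constant. The conditional density of $R$ is therefore at most
$$Q:=\frac1{2\rho}+16b^2\sum_{a_v>0}\frac1{a_v},$$
and the conditional mean of $|R|^{-1/2}$ is at most $3\sqrt Q$.

Put $X_j:=\rho^{j/2}\,\mathbb E|R|^{-1/2}$, so that $X_0=2$. A child of level $j'$ has $\mathbb E[a_v^{-1/2};a_v>0]\le\sqrt2\rho^{-j/2}X_{j'}$. Subadditivity of the square root gives $X_j\le b^{10}\max_{j'<j}X_{j'}$, and hence $X_j\le2m$. By Markov's inequality,
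$$\mathbb P(|R|<\rho^{j+1/2})\le2m\rho^{1/4}.$$

The law of $R$ is symmetric. Thus $R\in[\rho^{j+1/2},2\rho^j[$ with probability at least $1/4$. This interval is covered by at most $b^2/4$ intervals $[\theta,2\theta[$ with left endpoints in it, and one of them provides $\theta_j$.

(iii) For $a_v>0$, the probability that $|\gamma_va_v-\phi_v(\beta)|\le m\rho^{1/4}a_v$ is at most $16b^2m\rho^{1/4}$. If this happens for no node, then (14) holds. The forest has at most $m/2$ nodes, so a union bound, (i) and (13) finish the proof. □

We next encode the forest in one function. Introduce a variable $y_v$ for each nonroot node, and put
$$R_i(y):=\beta_i-\sum_{v\text{ child of }i}\alpha_vy_v^+,\qquad e_v:=R_v(y)-|y_v|,$$
$$\Psi(y):=\sum_{i\text{ root}}|R_i(y)|+\sum_{v\text{ nonroot}}\big(|y_v|+2e_v^++e_v^-+\gamma_v|\alpha_v|y_v^+\big).$$

**Lemma 4.2** *Suppose that (14) holds at every node, and let $y_v^*:=(2s_v^*-1)t_v$. Then $\Psi(y)-\Psi(y^*)\ge3\rho^3\|y-y^*\|_1$ for all $y$.*

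*Proof* Let $s_v:=1$ if $y_v>0$, and $s_v:=0$ otherwise. Summing over nonroot nodes, put
$$\Sigma_1:=\sum\big||y_v|-t_v\big|,\qquad\Sigma_2:=\sum a_v|s_v-s_v^*|,\qquad\Sigma_3:=\sum\big||y_v|-R_v(y)^+\big| .$$
Checking the two signs of $R_v(y)$ gives
$$|y_v|+2e_v^++e_v^-\ge|R_v(y)|+\big||y_v|-R_v(y)^+\big|,$$
with equality at $y^*$. Moreover, $|y_v^+-t_vs_v|\le\big||y_v|-t_v\big|$. Hence (14) yields
$$\Psi(y)-\Psi(y^*)\ge\rho^{1/4}\Sigma_2-2\sqrt\rho\,\Sigma_1+\Sigma_3 .$$
The triangle inequality gives $\Sigma_1\le\Sigma_3+\sqrt\rho\,\Sigma_1+\Sigma_2$. As $\Sigma_3\ge0$, we get $\Sigma_3\ge\frac12\rho^{1/4}(\frac12\Sigma_1-\Sigma_2)$. Therefore
$$\Psi(y)-\Psi(y^*)\ge\tfrac18\rho^{1/4}(\Sigma_1+\Sigma_2).$$
Finally, $\|y-y^*\|_1\le4\rho^{-2}(\Sigma_1+\Sigma_2)$. □

*Proof of Theorem 4.1* (i) We define the nominal problem. For each nonroot node take variables $(y_v,u_v,w_v)$, and let $x$ collect them. Define affine functions by
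$$(z_{v1},z_{v2},z_{v3}):=(u_v,\ u_v-y_v,\ w_v),$$
$$(\mathcal Dz)_v:=z_{v1}+z_{v2}+z_{v3}-z_{v4}+\sum_{v'\text{ child of }v}\alpha_{v'}z_{v'1}=\beta_v,$$
where the last equation defines $z_{v4}$. The complementarity pairs are $(z_{v1},z_{v2})$ and $(z_{v3},z_{v4})$. Feasibility means precisely that $z_v=(y_v^+,y_v^-,e_v^+,e_v^-)$ for all $v$.

For the tree with root $i$, take the two objectives
$$f_i^\pm:=\sum_{v\text{ below }i}\big(z_{v1}+z_{v2}+2z_{v3}+z_{v4}+\gamma_v|\alpha_v|z_{v1}\big)\pm\sum_{v\text{ child of }i}\alpha_vz_{v1}.$$
If $r$ is odd, add the zero objective. On the feasible set, $\Psi$ equals the monotone scalarization
$$\sum_{i\text{ root}}\max\{f_i^+-\beta_i,\ f_i^-+\beta_i\}.\tag{15}$$
The numbers $\beta_i$ at the roots enter (15), but not the problem itself.

Call $(\beta,\gamma)$ *regular* if the event in Lemma 4.1 holds. For feasible points we have $\|z-z^*\|_1\le3\|y-y^*\|_1$. By Lemma 4.2, (15) then has a minimizer $z^*=z^*(\beta)$ and exceeds its minimum by at least $\rho^3\|z-z^*\|_1$.

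At most one coordinate of each $z_v^*$ is nonzero. Thus at least $n$ constraints are active at $z^*$. Moreover, $z^*(\beta)$ is given by one of finitely many linear maps of $\ell_1$-norm at most $2$. Indeed, the corresponding columns of $\mathcal D$ form a signed identity plus a matrix of norm at most $\sqrt\rho$.

(ii) We add the noise. Fix a perturbation with coefficients of size at most $m\eta$, and let $z$ now denote the perturbed constraint functions. The functions $z_{v1},z_{v2},z_{v3}$ determine $x$ through an affine map independent of $\beta$. In terms of $z$, the problem with parameter $\bar\beta$ consists of complementarity, the equation $\mathcal Dz+\epsilon(z)=\bar\beta$ at nonroot nodes, and the objectives above plus errors $\epsilon_i^\pm(z)$.

These errors are affine and independent of $\bar\beta$. In the $\ell_1$-norm, their joint Lipschitz constant and constant term are at most $m^{10}\eta\le\rho^4$. At the roots put $\epsilon_i:=(\epsilon_i^+-\epsilon_i^-)/2$. For regular $(\beta,\gamma)$, define
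$$\bar\beta=\Theta(\beta):=\beta+\epsilon(z^*(\beta)).$$

Then $z^*$ is feasible for the perturbed problem with parameter $\bar\beta$. Any feasible $z$ lies within $\rho^4\|z-z^*\|_1$ of a nominally feasible point for $\beta$, as one sees by adjusting $z_{v3}$ and $z_{v4}$. The perturbed scalarization differs from (15) by a constant and a term of size at most $\rho^4\|z-z^*\|_1$. Since (15) is $3$-Lipschitz in $z$, the point $z^*$ remains the unique minimizer. It is therefore Pareto optimal, and its perturbed objective values satisfy
$$\big|\tfrac12(f_i^+-f_i^-)(z^*)-\bar\beta_i\big|=|R_i|<2\rho^\ell\quad\text{at every root.}\tag{16}$$

Uniqueness also shows that $\Theta$ is injective for fixed $\gamma$ and noise. It is piecewise affine with Jacobian at least $1/2$, and it moves each coordinate by at most $\rho^3$.

The points $z^*$ correspond to vectors with $\|x\|\le3m$. We therefore use $x/(3m)$ as the variable in (1). This only decreases the noise coefficients of $x$. The derivative bounds hold with $\Lambda=m^3$. So does EB for the perturbations above, by Lemma 2.1, because the nominal system is solved by successive maxima for $u$ and $w$.

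(iii) We count solutions. Choose $\gamma$ and the noise at random. Choose $\bar\beta$ uniformly from the box supporting $\beta$, enlarged by $\rho^3$ on each side; this at most doubles its volume. The noise is as in (ii) with probability at least $1/2$. By Lemma 4.1 and the properties of $\Theta$, a point as in (ii) satisfying (16) exists with probability at least $1/16$.

Almost surely, different points with at least $n$ active constraints have different active sets. Given everything except the root coordinates of $\bar\beta$, each such point satisfies (16) with probability at most $(2\rho^{\ell-1})^{\lfloor r/2\rfloor}$. Hence
$$\mathbb E\big[|\mathcal A|\,\mathbf 1_{\rm EB}\big]\ge\tfrac1{16}\big(2\rho^{\ell-1}\big)^{-\lfloor r/2\rfloor}.$$
Some fixed choice of $\gamma$ and $\bar\beta$ attains this average. The theorem follows from (13) and $b\le\log(1/\eta)$. □

## 5 Conclusions

We have bounded the expected number of active sets on the Pareto set, within the unit ball, for randomly perturbed problems with bounded derivatives up to order three. For a fixed number of objectives, the bound is polynomial under arbitrary nonconvex inequality constraints. With equilibrium constraints satisfying an error bound, it is quasi-polynomial. In particular, for fixed $r\ge2$, $N=O(m)$, $\Lambda=m^3$ and $\eta=m^{-C}$ with a large constant $C$, the largest expected number is $m^{\Theta(\log m/\log\log m)}$.

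The constants in the exponents have not been optimized. The results bound the number of relevant stationarity systems, but they do not give an algorithm for finding them. It remains open whether the error bound can be dropped for nonlinear equilibrium constraints, and whether the number of connected components of the Pareto set obeys a similar estimate.
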